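\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,hyperref}

\def\G{\Gamma}
\def\g{\gamma}
\def\e{\epsilon}
\def\ph{\varphi}
\def\P{{\mathcal P}}
\def\EE{{\mathcal E}}
\def\F{{\mathcal F}}
\def\PP{{\mathbb P}}
\def\la{\langle}
\def\ra{\rangle}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\noindent{\bf\Large On the exact limit error of occupational measures sets of a compact discrete-time stochastic control system, with a positive-probability criterion for convergence}

\bigskip\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} {\small We study a discrete-time control system with continuous dynamics, compact state, control and noise spaces, and i.i.d.\ noise. Its sets of random occupational measures, and of their expectations, are known to converge to the set of stationary measures under uniform controllability conditions. In the first part we drop these conditions. We prove that the approximation error at the worst initial state always has a limit, and we express this limit through what can be reached \emph{with positive probability} from the ergodic stationary measures. In particular, the sets converge uniformly in the initial state if and only if each ergodic measure can be approached, with positive probability, from a non-null set of states of each ergodic measure. Every stationary measure is then attained almost surely from every initial state, with exponential bounds. In the criterion it is even enough to stay near the target until time $T$ with a probability of larger order than $1/T$, and this order is sharp. In the second part we determine, again without controllability, the slow velocities that a hybrid system with bounded Lipschitz slow dynamics can follow from every initial state.}

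\section{Introduction}

The first part of this paper concerns the system $y(t+1)=f(y(t),u(t),\sigma(t))$, where $f$ is continuous, all spaces are compact and the noise is i.i.d. Gamertsfelder \cite{G}, adapting the continuous-time theory of Borkar and Gaitsgory \cite{BG}, studied when the occupational measures generated from a single initial state fill out the set $W$ of stationary measures. For expected measures, uniform convergence to $W$ is equivalent to the weak $h$-approximation conditions. For random measures, convergence is proved under the strong $h$-approximation conditions. Both conditions ask that every time average available from one initial state be reproducible from any other, with an error that vanishes uniformly over states and controls.

We replace these theorems by a formula that needs no controllability. Call the extreme points of $W$ ergodic. Start from a typical state of one ergodic measure, and ask how close the random occupational measure can eventually be kept to another one \emph{with some positive probability}. Let $\Delta^*$ be the supremum of this distance over all pairs. We show that the errors in both convergence theorems of \cite{G} tend to exactly $\Delta^*$ (Theorem \ref{thm:formula}).

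The case $\Delta^*=0$ is a zero--one law (Theorem \ref{thm:equiv}). Its hypothesis concerns only non-null sets of initial states, and it places no lower bound on the probabilities and no upper bound on the times. Its conclusion is that every stationary measure is attained almost surely from every initial state, with uniform exponential bounds. The probability of staying near the target until time $T$ may even tend to zero, provided that it is of larger order than $1/T$. An example shows that the order $1/T$ itself is not enough.

The second part treats the hybrid system of \cite{AG,G}, in which the discrete-time system drives a slow differential equation. For bounded Lipschitz slow dynamics, we find a differential inclusion whose solutions can be followed from every initial state, and we show that no velocity can be added to it (Theorem \ref{thm:hybrid}). It coincides with the inclusion of \cite{G} when $\Delta^*=0$.

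Several earlier results are close to ours. Without control, our criterion is uniqueness of the invariant measure, and its sufficiency goes back to Oxtoby \cite{Ox} and Breiman \cite{Br}. Asymptotic coupling with positive probability is a known way to prove such uniqueness \cite{HMS}. For finite weakly communicating decision processes, Mannor and Tsitsiklis \cite{MT} showed that every stationary frequency is attainable and that empirical frequencies concentrate exponentially near $W$. Passing from positive probability to probability one is also known for tail objectives in finite models \cite{GH}, where a positive function is automatically bounded away from zero.

On infinite spaces, Yu \cite{Yu} proved that the optimal average cost is almost everywhere constant under a condition of reachability with probability one; no continuity is assumed there. Long-run values under nonexpansiveness assumptions are studied in \cite{RV,VZ}. Without controllability, the convex hull of the union of the expected measures over all initial states converges to $W$ \cite{AGG}. Also, for a scalar reward, Gaubert and Vigeral \cite[Remark 24]{GV} showed that there is an initial state that is worst in the long run. Our key step, Lemma \ref{lem:barrier}, shows that nearly worst states fill a set of full measure for some ergodic measure, and that the obstruction at these states survives optional stopping.

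The paper has the following structure. Section \ref{sec:prelim} fixes the model and defines the communication condition. Section \ref{sec:target} deals with one convex target, Section \ref{sec:conv} with the whole set $W$, and Section \ref{sec:hybrid} with the hybrid system. The longer proofs for Sections \ref{sec:target} and \ref{sec:conv} are collected in Sections \ref{sec:proof1} and \ref{sec:proof2}.

\section{The Control System and Preliminaries}\label{sec:prelim}

We consider the system
\begin{equation}\label{eq:system}
y(t+1)=f(y(t),u(t),\sigma(t)),\qquad y(0)=y_0,\qquad t=0,1,\ldots,
\end{equation}
under the standing assumptions of \cite{G}:
\begin{itemize}
\item $Y\subset\mathbb R^m$ is compact, $U$ and $S$ are compact metric spaces, and $f:Y\times U\times S\to Y$ is continuous;
\item the $\sigma(t)\in S$ are independent and identically distributed.
\end{itemize}
A \emph{plan} $\pi$ is a sequence of Borel maps $u(t)=\pi_t(\sigma(0),\ldots,\sigma(t-1))\in U$, with $u(0)$ constant. No additional randomisation is allowed. Let $\F_t$ be generated by $\sigma(0),\ldots,\sigma(t-1)$. Once $y_0$ is fixed, any Borel feedback on the past trajectory defines a plan. Conditionally on $\F_t$, the remainder of a plan is a plan for the initial state $y(t)$.

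Put $G=Y\times U$. For a probability measure $\g\in\P(G)$, write $\la q,\g\ra=\int q\,d\g$, and let $\mu_\g$ be the marginal of $\g$ on $Y$. The random occupational measure and the two sets of interest are
$$
\chi_T=\chi_T^{\pi,y_0}=\frac1T\sum_{t=0}^{T-1}\delta_{(y(t),u(t))},\qquad
B_T(y_0)=\{\chi_T^{\pi,y_0}\}_\pi,\qquad \G_T(y_0)=\{E\chi_T^{\pi,y_0}\}_\pi .
$$
With $P\ph(y,u)=E\ph(f(y,u,\sigma))$, the set of stationary measures is
$$
W=\{\g\in\P(G):\ \la P\ph-\ph,\g\ra=0\ \ \forall\ph\in C(Y)\}.
$$
The defining identity extends to bounded Borel $\ph$. We have $|\la P\ph-\ph,E\chi_T\ra|\le2\|\ph\|/T$ for all plans and initial states. Hence every weak$^*$ limit of measures $E\chi_T$ with $T\to\infty$ lies in $W$, and $W$ is nonempty, convex and compact. Its extreme points are called \emph{ergodic}, and $\EE$ denotes the set of them.

The weak$^*$ topology is metrised by $\rho(\g,\g')=\sum_{j\ge1}2^{-j}|\la q_j,\g-\g'\ra|\le2$, where the $q_j$ are dense in the unit ball of $C(G)$. The corresponding Hausdorff distance is $\rho_H$. The set
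$$
Q=\Big\{\sum_{j\ge1}2^{-j}a_jq_j:\ |a_j|\le1\Big\}
$$
is a convex compact subset of that unit ball, and $\rho(\g,\g')=\max_{q\in Q}\la q,\g-\g'\ra$.

A \emph{target} is a nonempty convex compact set $K\subset\P(G)$, and a single measure is regarded as a target. Put $m_K(q)=\min_{\g\in K}\la q,\g\ra$. For two targets $A$ and $K$, the minimax theorem gives
\begin{equation}\label{eq:minimax}
\min_{\g\in A}\rho(\g,K)=\max_{q\in Q}\Big\{m_K(q)-\max_{\g\in A}\la q,\g\ra\Big\}.
\end{equation}
In particular, $\rho(\cdot,K)$ is convex, and
\begin{equation}\label{eq:jensen}
\rho(E\chi_T,K)\le E\rho(\chi_T,K).
\end{equation}

The two errors studied in \cite{G} are
$$
e_T=\sup_{y_0\in Y}\rho_H(\G_T(y_0),W),\qquad
e_T^r=\sup_{y_0\in Y}\ \sup_{\g\in W}\ \inf_{\chi\in B_T(y_0)}E\rho(\chi,\g).
$$
The $h$-approximation conditions ask, for each $h=(q_1,\ldots,q_j)$, that any average $\la h,\chi_T^{\pi',y'}\ra$ be reproducible from any initial state $y''$, with an error that tends to zero uniformly in $\pi',y',y''$. The weak conditions measure the norm of the expected difference, and the strong ones the expected norm. The weak conditions are equivalent to $e_T\to0$ \cite[Theorem 3.3, Corollary 3.4]{G}. The strong ones imply $e_T^r\to0$ \cite[Theorem 4.2, Corollary 4.3]{G}.

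We use the following quantities instead. The best accuracy that is available from $y_0$ with positive probability is
$$
r(y_0,K)=\inf\Big\{b:\ \PP\big(\limsup_{T\to\infty}\rho(\chi_T^{\pi,y_0},K)<b\big)>0\ \text{ for some plan }\pi\Big\}.
$$
Define
\begin{equation}\label{eq:Delta}
\Delta(K)=\sup_{\g\in\EE}\ \sup\{b:\ r(y_0,K)\ge b\ \text{ for $\mu_\g$-a.e. }y_0\},\qquad
\Delta^*=\sup_{\g'\in\EE}\Delta(\g').
\end{equation}
A null set is any subset of a Borel set of measure zero, so measurability of $r$ is not needed.

\begin{Definition}[communication condition]\label{def:comm}
System (\ref{eq:system}) satisfies the communication condition if $\Delta^*=0$. Equivalently, for all $\g,\g'\in\EE$ and $\delta>0$, the states $y_0$ that admit a plan with
\begin{equation}\label{eq:comm}
\PP\big(\limsup_{T\to\infty}\rho(\chi_T^{\pi,y_0},\g')<\delta\big)>0
\end{equation}
do not form a $\mu_\g$-null set.
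\end{Definition}

To $\g\in W$ we attach a \emph{stationary process}. Take a Borel map $k:Y\times[0,1]\to U$ such that, for uniformly distributed $\xi$, the law of $k(y,\xi)$ is the conditional law of $u$ given $y$ under $\g$. Run (\ref{eq:system}) with $y(0)\sim\mu_\g$ and $u(t)=k(y(t),\xi(t))$. Here the $\xi(t)$ are uniform, and $y(0)$, the $\xi(t)$ and the $\sigma(t)$ are independent. The sequence $(y(t),u(t),\sigma(t))$ is stationary. Fixing $y(0)$ and all the $\xi(t)$ turns its controls into a plan.

\begin{Lemma}\label{lem:ergodic}
Let $\g\in\EE$.

\textnormal{(i)} If $F\subset Y$ is Borel and $P1_F=1$ $\g$-a.e.\ on $F\times U$, then $\mu_\g(F)\in\{0,1\}$.

\textnormal{(ii)} The stationary process satisfies $\chi_T\to\g$ a.s. Moreover, there are a Borel set $Y_\g$ with $\mu_\g(Y_\g)=1$ and a Borel feedback $u(t)=k_t(y(t))$ under which $\chi_T\to\g$ a.s.\ from every $y_0\in Y_\g$.
\end{Lemma}
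{\bf Proof.} (i) Stationarity with $\ph=1_F$ gives $P1_F=1_F$ $\g$-a.e. Hence $P(1_F\ph)=1_FP\ph$ $\g$-a.e.\ for every $\ph\in C(Y)$. If $0<\mu_\g(F)<1$, the normalised restrictions of $\g$ to $F\times U$ and to its complement therefore lie in $W$. This contradicts extremality.

(ii) By (i), the stationary Markov chain $y(t)$ is ergodic. Let $\bar q_j(y)=Eq_j(y,k(y,\xi))$. The time averages of $\bar q_j(y(t))$ tend a.s.\ to $\la q_j,\g\ra$. Those of the bounded martingale differences $q_j(y(t),u(t))-\bar q_j(y(t))$ tend a.s.\ to zero. Thus $\chi_T\to\g$ a.s. By Fubini's theorem, we can fix the sequence $\xi(t)$ so that this remains true from $\mu_\g$-a.e.\ initial state. Take $k_t=k(\cdot,\xi(t))$. $\ \Box$

\medskip
Finally, for $q\in Q$ put $v_T(q,y)=\sup_\pi\la q,E\chi_T^{\pi,y}\ra$. Since $f$ is uniformly continuous, for each $T$ there is a modulus of continuity $\omega_T$ such that
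\begin{equation}\label{eq:equi}
\rho(\chi_T^{\pi,y},\chi_T^{\pi,y'})\le\omega_T(\|y-y'\|)
\end{equation}
for all plans and all values of the noise. So $v_T(q,\cdot)$ is continuous, and we set $c_T(q)=\min_yv_T(q,y)$.

\begin{Lemma}\label{lem:value}
The functions $c_T$ converge uniformly on $Q$ to the continuous function $c=\sup_Tc_T$.
\end{Lemma}
{\bf Proof.} Follow a nearly optimal plan for $T$ steps. Then switch to a nearly optimal $T'$-step plan, chosen according to the cell of a fine finite partition that contains $y(T)$. By (\ref{eq:equi}), this gives $(T+T')c_{T+T'}\ge Tc_T+T'c_{T'}$. Fekete's lemma yields pointwise convergence to the supremum. The convergence is uniform because each $c_T$ is $1$-Lipschitz on the compact set $Q$. $\ \Box$

\section{Approximation of a convex target by random occupational measures}\label{sec:target}

Nothing beyond the standing assumptions is required in this section.

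\begin{Theorem}\label{thm:target}
There are constants $C_\delta,\alpha_\delta>0$, depending only on $\delta>0$ and the system, such that the following holds for every target $K$.

\textnormal{(i)} For each $y_0\in Y$ there is a plan, Borel in $y_0$ and independent of $\delta$ and $T$, such that
\begin{equation}\label{eq:exp}
\PP\big(\rho(\chi_T,K)>\Delta(K)+\delta\big)\le C_\delta e^{-\alpha_\delta T}\qquad\forall\,\delta>0,\ T\ge1.
\end{equation}
In particular, $\limsup_T\rho(\chi_T,K)\le\Delta(K)$ a.s.

\textnormal{(ii)} Let $0\le b<\Delta(K)$ and $\tau_n=\inf\{t\ge n:\rho(\chi_t,K)>b\}$. There are $\g\in\EE$ and a lower semicontinuous function $H:Y\to[0,\infty]$, finite $\mu_\g$-a.e., such that for all $y_0$, all plans and all $n,T\ge1$,
\begin{equation}\label{eq:obstruction}
E\tau_n\le\frac{2(H(y_0)+3n)}{\Delta(K)-b},\qquad\rho(E\chi_T,K)\ge b-\frac{H(y_0)}T.
\end{equation}

\textnormal{(iii)} $\Delta(K)=\max_{q\in Q}\{m_K(q)-c(q)\}$.
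\end{Theorem}
{\bf Proof.} See Section \ref{sec:proof1}. $\ \Box$

\begin{Corollary}\label{cor:limit}
For every target $K$,
$$
\lim_{T\to\infty}\sup_{y_0}\inf_\pi\rho(E\chi_T,K)=\lim_{T\to\infty}\sup_{y_0}\inf_\pi E\rho(\chi_T,K)=\Delta(K).
$$
\end{Corollary}
{\bf Proof.} Combine (\ref{eq:jensen}), (\ref{eq:exp}) and the second inequality in (\ref{eq:obstruction}). $\ \Box$

\begin{Corollary}\label{cor:core}
The set $W_*=\{\g\in\P(G):\Delta(\g)=0\}$ is a convex compact, possibly empty, subset of $W$. It consists exactly of the measures $\g$ with $\liminf_T\rho(\g,\G_T(y_0))=0$ for every $y_0$. Each of them is the almost sure limit of $\chi_T$ from every initial state under a suitable plan, with the bound (\ref{eq:exp}).
\end{Corollary}
{\bf Proof.} By part (iii) of the theorem, $\g\mapsto\Delta(\g)$ is nonnegative, continuous and convex. The characterisation and the last claim follow from parts (i) and (ii). The characterisation implies $W_*\subset W$. $\ \Box$

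\medskip
Thus the conclusion of \cite[Theorem 4.2]{G} holds for every system if the limit set is replaced by $W_*$, and it holds for no larger set.

\section{Convergence of the sets of occupational measures}\label{sec:conv}

\begin{Theorem}\label{thm:formula}
Under the standing assumptions alone,
$$
\lim_{T\to\infty}e_T=\lim_{T\to\infty}e_T^r=\Delta^*.
$$
\end{Theorem}
{\bf Proof.} See Section \ref{sec:proof2}. $\ \Box$

\medskip
For given $y_0$ and $\g'$, denote the best probability of staying near $\g'$ from time $n$ to time $T$ by
$$
p_{n,T}(\delta)=\sup_\pi\PP\Big(\max_{n\le t\le T}\rho(\chi_t^{\pi,y_0},\g')\le\delta\Big).
$$

\begin{Theorem}\label{thm:equiv}
Under the standing assumptions, the following statements are equivalent.
\begin{itemize}
\item[\textnormal{(A)}] The communication condition holds.
\item[\textnormal{(B)}] $e_T\to0$.
\item[\textnormal{(C)}] $e_T^r\to0$.
\item[\textnormal{(D)}] For all $\g\in W$ and $y_0\in Y$ there is a plan under which $\chi_T\to\g$ a.s.\ and $\PP(\rho(\chi_T,\g)>\delta)\le C_\delta e^{-\alpha_\delta T}$ for all $\delta$ and $T$. The constants do not depend on $\g$ or $y_0$.
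\item[\textnormal{(E)}] For all $\g,\g'\in\EE$, the states $y_0$ having at least one of the following properties do not form a $\mu_\g$-null set:
\begin{itemize}
\item[\textnormal{(E1)}] $\liminf_T\rho(\g',\G_T(y_0))=0$;
\item[\textnormal{(E2)}] for each $\delta>0$ there is $n$ with $\limsup_TT\,p_{n,T}(\delta)=\infty$;
\item[\textnormal{(E3)}] $\limsup_{\delta\to0}\,\delta^{-1}\limsup_Tp_{T,T}(\delta)=\infty$.
\end{itemize}
\end{itemize}
\end{Theorem}
{\bf Proof.} See Section \ref{sec:proof2}. $\ \Box$

\medskip
By Lemma \ref{lem:ergodic}(ii), either form of the $h$-approximation conditions gives (E1) at every state. So both convergence theorems of \cite{G} are special cases. Being necessary and sufficient, (A) is in the end equivalent to the weak conditions. The gain is that all their uniformity becomes part of the conclusion. The next statement shows how little has to be checked.

\begin{Proposition}\label{prop:check}
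\textnormal{(i)} Suppose that, for all $\g,\g'\in\EE$, there is a set of initial states, not $\mu_\g$-null, from each of which some plan makes the law of some $y(t)$ non-singular with respect to $\mu_{\g'}$. Then \textnormal{(A)--(E)} hold.

\textnormal{(ii)} Suppose that one of the following is true.
\begin{itemize}
\item[\textnormal{(a)}] $E\|f(y,u,\sigma)-f(y',u,\sigma)\|\le\|y-y'\|$ for all $y,y',u$.
\item[\textnormal{(b)}] $Y$ is convex, $f$ has a jointly continuous derivative $f_y$ for $y$ in a neighbourhood of $Y$, and the stationary process of each $\g\in\EE$ has a negative top Lyapunov exponent. That is, $E\log\|J_{N-1}\cdots J_0\|<0$ for some $N=N(\g)$, where $J_t=f_y(y(t),u(t),\sigma(t))$.
\end{itemize}
Then \textnormal{(A)--(E)} hold if and only if every relatively open set $O\subset Y$ with $\mu_{\g'}(O)>0$ for some $\g'\in\EE$ can be reached with positive probability from every initial state.
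\end{Proposition}
{\bf Proof.} See Section \ref{sec:proof2}. $\ \Box$

\medskip
The estimate in the linear example of \cite[Section 4]{G} needs the system matrix to have norm less than one. Case (a) gives a criterion when the norm equals one.

\medskip
{\bf Example (sharpness).} We construct a system for which (A)--(E) fail, although for every $\g'\in\EE$, every $y_0$ and every $\delta\in(0,1]$:
\begin{itemize}
\item $\liminf_TT\,p_{n,T}(\delta)\ge1/4$ for some $n$;
\item $\liminf_Tp_{T,T}(\delta)>\delta/64$;
\item some plan gives $\liminf_T\rho(\chi_T,\g')=0$ a.s.
\end{itemize}
Hence ``$=\infty$'' cannot be replaced by ``$>0$'' in (E2) or (E3), and the upper limit in (\ref{eq:comm}) cannot be replaced by the lower one.

Let $Y=U=S=\{0,1,\ldots,\infty\}$, embedded in $\mathbb R$ by $k\mapsto1/(k+1)$, and let $\PP(\sigma\ge k)=2^{-k}$. Put $f(y,0,\sigma)=0$. For $u\ge1$, with $\infty-1=2^\infty=\infty$, put
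$$
f(y,u,\sigma)=\begin{cases}y-1,&y\ge1,\\2^u,&y=0,\ \sigma\ge u,\\ \sigma,&y=0,\ \sigma<u.\end{cases}
$$
The map $f(0,\cdot,\cdot)$ is locally constant away from $(\infty,\infty)$ and is at least $\min(u,\sigma)$. So $f$ is continuous.

Let $q=1_{\{y\ge1\}}$, which is a continuous function. Since $Ef(0,u,\sigma)\le1+E\sigma=2$, we have
$$
E[y(t+1)\mid\F_t]\le y(t)+2-3q(y(t)).
$$
From $y_0=0$ this gives $\la q,E\chi_T\ra\le2/3$ for all plans. But $\delta_{(\infty,1)}\in W$ and $q(\infty)=1$, so (B) fails.

Now let $\g'\in\EE$. The set of finite states is a.s.\ never left, so by Lemma \ref{lem:ergodic}(i) it has $\mu_{\g'}$-measure one or zero. If the measure is one, the stationary process visits $0$, so $\mu_{\g'}(\{0\})>0$ and $0\in Y_{\g'}$. The control $0$, followed by the feedback of Lemma \ref{lem:ergodic}(ii), then gives $\chi_T\to\g'$ a.s.\ from every state. All three claims follow.

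If the measure is zero, $\g'$ is carried by $\{\infty\}\times\{u\ge1\}$. All probability measures on this set are stationary, so $\g'=\delta_{(\infty,v)}$ for some $v\ge1$. Given $T$, choose $u$ with $2T\le2^u<4T$. An \emph{attempt} consists of the control $0$ followed by the control $u$. It succeeds if $\sigma\ge u$ at its second step, which has probability greater than $1/(4T)$. After a success ending at time $s$, keep the control $v$. The state then remains at least $T$ until time $T$. Hence, as $T\to\infty$,
$$
\rho(\chi_t,\g')\le2s/t+o(1)\qquad\text{uniformly in }s\le t\le T.
$$
A single attempt proves the first claim for $n\ge8/\delta$. Repeating attempts until time $\delta T/4$ gives $\liminf_Tp_{T,T}(\delta)\ge1-e^{-\delta/32}>\delta/64$.

This last bound is unchanged if the attempts begin at any fixed time. We can therefore choose $T_1<T_2<\cdots$ and one plan so that $\rho(\chi_{T_k},\g')\le1/k$ on independent events of probability at least $1/(64k)$. The Borel--Cantelli lemma proves the third claim.

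\section{Approximation of solutions of a differential inclusion by trajectories of the hybrid system}\label{sec:hybrid}

For a small parameter $\e>0$, let (\ref{eq:system}) drive the equation
$$
\dot z_\e(s)=g(z_\e(s),y(\lfloor s/\e\rfloor),u(\lfloor s/\e\rfloor)),\qquad z_\e(0)=z_0,\qquad s\in[0,1].
$$
Throughout this section, $g:\mathbb R^d\times G\to\mathbb R^d$ is continuous, $\|g\|\le M$, and $g$ is $\ell$-Lipschitz in $z$. Write $\bar g(z,\g)=\int g(z,\cdot)\,d\g$ and
$$
K(z,v,\eta)=\{\g\in\P(G):\|\bar g(z,\g)-v\|\le\eta\}.
$$
With the convention $\Delta(\emptyset)=\infty$, define
$$
V_g^*(z)=\{v:\ \Delta(K(z,v,0))=0\},\qquad V_g(z)=\{\bar g(z,\g):\g\in W\}.
$$
The second set is the one used in \cite{G}. By Corollary \ref{cor:limit}, a target with $\Delta(K)=0$ meets $W$, so $V_g^*\subset V_g$. Under the communication condition, (D) gives $V_g^*=V_g$.

\begin{Theorem}\label{thm:hybrid}
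Let $\bar z:[0,1]\to\mathbb R^d$ be absolutely continuous, with $\bar z(0)=z_0$.

\textnormal{(i)} Suppose that $\dot{\bar z}(s)\in V_g^*(\bar z(s))$ a.e. For each $\delta>0$ there are $C,\alpha>0$ such that, for all $\e$ and $y_0$, some plan gives
$$
\PP\Big(\max_{s\in[0,1]}\|z_\e(s)-\bar z(s)\|>\delta\Big)\le Ce^{-\alpha/\e}.
$$

\textnormal{(ii)} Suppose that $\bar z$ has a right derivative $v\notin V_g^*(z_0)$ at $0$. Then there is $\g\in\EE$ such that, for $\mu_\g$-a.e.\ $y_0$,
$$
\liminf_{\e\to0}\ \inf_\pi\ \max_{s\in[0,1]}E\|z_\e(s)-\bar z(s)\|>0.
$$
\end{Theorem}
{\bf Proof.} The argument follows the next corollary. $\ \Box$

\medskip
For a Lipschitz function $\Phi$, let $F^\e=\inf_\pi E\Phi(z_\e(1))$. Let $F^0$ be the infimum of $\Phi(z(1))$ over the solutions of $\dot z\in V_g(z)$, $z(0)=z_0$.

\begin{Corollary}
The convergence $F^\e\to F^0$ holds for all $g,\Phi,z_0,y_0$ if and only if the communication condition holds.
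\end{Corollary}
{\bf Proof.} By \cite[Theorem 6.1]{G}, which needs no controllability, $z_\e(1)$ is within mean distance $o(1)$ of the endpoint of a random solution of $\dot z\in V_g(z)$, uniformly over plans. Hence $\liminf F^\e\ge F^0$. Under the communication condition, Theorem \ref{thm:hybrid}(i) gives $\limsup F^\e\le F^0$.

If $\Delta^*>0$, Theorem \ref{thm:target}(iii) provides $q\in Q$ and a number $a$ with $c(q)<a<\max_{\g\in W}\la q,\g\ra$. Take $g=q$, $z_0=0$ and $\Phi(z)=-z$. By Lemma \ref{lem:barrier} below, $\liminf F^\e\ge-a>F^0$ for some $y_0$. $\ \Box$

\medskip
{\bf Proof of Theorem \ref{thm:hybrid}.} (i) Note that $\|\dot{\bar z}\|\le M$. For an integer $k$, let $\lambda=1/k$ and $s_i=i\lambda$, and put
$$
v_i=\frac{\bar z(s_{i+1})-\bar z(s_i)}\lambda,\qquad K_i=K(\bar z(s_i),v_i,\ell M\lambda).
$$
We claim that $\Delta(K_i)=0$. Fix $q\in Q$. For a.e.\ $s\in[s_i,s_{i+1}]$, Theorem \ref{thm:target}(iii) gives a measure $\g$ with $\la q,\g\ra\le c(q)$ and $\bar g(\bar z(s),\g)=\dot{\bar z}(s)$. So $\dot{\bar z}(s)$ lies within $\ell M\lambda$ of the convex compact set $\{\bar g(\bar z(s_i),\g):\la q,\g\ra\le c(q)\}$, and so does its average $v_i$. Thus $K_i\ne\emptyset$ and $m_{K_i}(q)\le c(q)$, which proves the claim.

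On the steps $\lfloor s_i/\e\rfloor\le t<\lfloor s_{i+1}/\e\rfloor$, use the plan of Theorem \ref{thm:target}(i) for $K_i$. Let $\zeta_i$ be the empirical measure of these steps. The function $\bar g(\bar z(s_i),\cdot)$ is uniformly continuous. Hence, outside an event of probability at most $Ce^{-\alpha/\e}$, with constants depending on $k$,
$$
\|\bar g(\bar z(s_i),\zeta_i)-v_i\|\le(\ell M+1)\lambda\qquad\text{for all }i<k.
$$
Suppose that these inequalities hold, and put
$$
w(s)=z_0+\int_0^sg(\bar z(s'),y(\lfloor s'/\e\rfloor),u(\lfloor s'/\e\rfloor))\,ds'-\bar z(s).
$$
Freezing $\bar z$ at $s_i$ and rounding the endpoints gives
$$
\|w(s_{i+1})-w(s_i)\|\le(2\ell M+1)\lambda^2+3M\e .
$$
Also, $w$ is $2M$-Lipschitz. By Gronwall's inequality,
$$
\max_s\|z_\e(s)-\bar z(s)\|\le e^\ell\max_s\|w(s)\|\le e^\ell\big[(2\ell M+2M+1)\lambda+3M\e/\lambda\big].
$$
This is at most $\delta$ if first $\lambda$ and then $\e$ is small enough. The other values of $\e$ are covered by enlarging $C$.

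(ii) The compact sets $K(z_0,v,\eta)$ decrease to $K(z_0,v,0)$ as $\eta\downarrow0$. By Theorem \ref{thm:target}(iii), $\Delta$ is continuous with respect to $\rho_H$. Hence, for some $\eta>0$, the set $K=K(z_0,v,\eta)$ is empty or is a target with $\Delta(K)>0$.

There are then $p>0$ and $\g\in\EE$ such that $\PP(\chi_T\notin K)\ge p$ for $\mu_\g$-a.e.\ $y_0$, all large $T$ and all plans. For empty $K$ this is trivial. Otherwise it follows from (\ref{eq:obstruction}) and $2\PP(\chi_T\notin K)\ge\rho(E\chi_T,K)$.

Choose $\lambda\in(0,1]$ with $\|\bar z(\lambda)-z_0-\lambda v\|+\ell M\lambda^2\le\eta\lambda/2$, and let $T=\lfloor\lambda/\e\rfloor$. We have
$$
\|z_\e(\lambda)-z_0-\lambda\bar g(z_0,\chi_T)\|\le\ell M\lambda^2+2M\e.
$$
So $\|z_\e(\lambda)-\bar z(\lambda)\|\ge\eta\lambda/2-2M\e$ whenever $\chi_T\notin K$. The lower limit in (ii) is thus at least $p\eta\lambda/2$. $\ \Box$

\section{Proof of Theorem \ref{thm:target}}\label{sec:proof1}

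Fix a target $K$, and put
$$
D=\max_{q\in Q}\{m_K(q)-c(q)\}\in[0,2].
$$
We first prove (i) and (ii) with $D$ in place of $\Delta(K)$, and then show that the two numbers are equal.

We use two standard facts. By Bauer's maximum principle, an upper semicontinuous convex function on $W$ attains its maximum on $\EE$. By the Azuma--Hoeffding inequality, the average of $n$ martingale differences bounded by $2$ exceeds $\eta$ in modulus with probability at most $2e^{-n\eta^2/8}$.

The recursion in the next proof is a controlled version of the one in Garsia's proof of the maximal ergodic theorem \cite{Ga}.

\begin{Lemma}\label{lem:barrier}
Let $q\in Q$ and $c(q)<a\le1$. There are $\g\in\EE$ and a lower semicontinuous function $H:Y\to[0,\infty]$, finite $\mu_\g$-a.e., such that
\begin{equation}\label{eq:stop}
E\sum_{t<\theta}\big(q(y(t),u(t))-a\big)\le H(y_0)
\end{equation}
for all $y_0$, all plans and all bounded $(\F_t)$-stopping times $\theta$.
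\end{Lemma}
{\bf Proof.} Note that $|q-a|\le2$. Define
$$
H_0=0,\qquad H_{n+1}(y)=\max\Big\{0,\ \max_{u\in U}\big[q(y,u)-a+PH_n(y,u)\big]\Big\}.
$$
These functions are continuous and increase with $n$. Their limit $H$ is lower semicontinuous, and monotone convergence gives
\begin{equation}\label{eq:super}
q(y,u)-a+PH(y,u)\le H(y)\qquad\forall\,(y,u)\in G.
\end{equation}
If $H(y_0)<\infty$, then $H(y(t))+\sum_{s<t}(q(y(s),u(s))-a)$ is a supermartingale under every plan. Since $H\ge0$, optional stopping gives (\ref{eq:stop}).

It remains to find $\g$. The closed sets $Z_n=\{H_n=0\}$, $n\ge1$, decrease to $Z=\{H=0\}$. Let $\kappa_n(y)$ be a Borel maximiser of the continuous function $q+PH_n$ over $u$. For $u=\kappa_n(y)$,
\begin{equation}\label{eq:sub}
H_n(y)\le q(y,u)-a+2\cdot1_{Z_n}(y)+PH_n(y,u).
\end{equation}
Indeed, on $Z_n$ the right-hand side is nonnegative. Off $Z_n$ we have $H_n=\max_u[q-a+PH_{n-1}]$, and $H_{n-1}\le H_n$.

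Apply the feedback $\kappa_n$ for $T$ steps from a state that minimises $v_T(q,\cdot)$. The resulting measure $\g_T=E\chi_T$ satisfies $\la q,\g_T\ra\le c_T(q)\le c(q)$. Summing (\ref{eq:sub}) along the trajectory and taking expectations, we obtain
$$
2\mu_{\g_T}(Z_n)\ge a-c(q)-\|H_n\|/T.
$$
Let $p=(a-c(q))/2>0$. Since $Z_n$ is closed, every limit point of $\g_T$ belongs to the set $\{\g\in W:\mu_\g(Z_n)\ge p\}$. These sets are thus nonempty. They are also compact and decreasing in $n$, and a measure in their intersection gives $Z$ mass at least $p$.

The function $\g\mapsto\mu_\g(Z)$ is affine and upper semicontinuous. By Bauer's principle, $\mu_\g(Z)\ge p$ for some $\g\in\EE$. The set $F=\{H<\infty\}$ contains $Z$, and (\ref{eq:super}) shows that $P1_F=1$ on $F\times U$. Lemma \ref{lem:ergodic}(i) now gives $\mu_\g(F)=1$. $\ \Box$

\begin{Lemma}\label{lem:lower}
Theorem \ref{thm:target}\textnormal{(ii)} holds with $D$ in place of $\Delta(K)$.
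\end{Lemma}
{\bf Proof.} Choose $q\in Q$ with $m_K(q)-c(q)=D$. Put $\eta=(D-b)/2\in(0,1]$ and $a=c(q)+\eta<m_K(q)\le1$. Take $\g$ and $H$ from Lemma \ref{lem:barrier}. By (\ref{eq:minimax}), and by (\ref{eq:stop}) with $\theta=T$,
$$
\rho(E\chi_T,K)\ge m_K(q)-a-H(y_0)/T\ge b-H(y_0)/T.
$$

Let $X_t=\sum_{s<t}(q(y(s),u(s))-a)$. If $n\le t<\tau_n$, then $\la q,\chi_t\ra\ge m_K(q)-b=a+\eta$, so $X_t\ge\eta t$. Take $\theta=\min(\tau_n,T)$ with $T\ge n$. If $\theta>n$, then $X_\theta\ge\eta(\theta-1)-2$. If $\theta=n$, then $X_\theta\ge-2n$. In both cases $X_\theta\ge\eta\theta-3n$. Hence (\ref{eq:stop}) gives $\eta E\theta\le H(y_0)+3n$, and we let $T\to\infty$. $\ \Box$

\medskip
The next lemma achieves one fixed accuracy. Randomisation is avoided by Maurey's sampling argument and by a round-robin device of the kind used for finite models in \cite{Ro}.

\begin{Lemma}\label{lem:fixed}
For each $\delta>0$ there are $C,\alpha>0$, independent of $K$, and plans depending on $\delta$ and Borel in $y_0$, such that
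$$
\PP(\rho(\chi_T,K)>D+\delta)\le Ce^{-\alpha T}\qquad\forall\,y_0\in Y,\ T\ge1.
$$
\end{Lemma}
{\bf Proof.} Let $\eta=\delta/6$. By Lemma \ref{lem:value}, there is $N$ with $c_N\ge c-\eta$ on $Q$. By (\ref{eq:minimax}), for every $y$ the closed convex hull of $\G_N(y)$ contains a point within $D+\eta$ of $K$.

Fix an integer $L>\eta^{-2}$. Given $\nu\in{\rm co}\,\G_N(y)$, draw $L$ independent points of $\G_N(y)$ with mean $\nu$. Their average $\bar\nu$ satisfies $E|\la q_j,\bar\nu-\nu\ra|\le L^{-1/2}$ for each $j$, so $E\rho(\bar\nu,\nu)\le L^{-1/2}<\eta$. Consequently, some average of $L$ points of $\G_N(y)$ lies within $D+2\eta$ of $K$.

Partition $Y$ into nonempty Borel sets $Y_1,\ldots,Y_I$ with $\omega_N({\rm diam}\,Y_i)\le\eta$, and choose $y_i\in Y_i$. For each $i$, choose plans $\pi^{i,1},\ldots,\pi^{i,L}$ whose measures $\g^{i,l}=E\chi_N^{\pi^{i,l},y_i}$ satisfy
$$
\rho\Big(\frac1L\sum_{l=1}^L\g^{i,l},K\Big)\le D+2\eta.
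$$
Divide time into blocks of length $N$. Whenever a block starts in $Y_i$, apply the next plan of the $i$th list, going through that list cyclically.

Let $\zeta_k$ be the empirical measure of block $k=0,1,\ldots$, and let $\bar\zeta_k=E[\zeta_k\mid\F_{kN}]$. By (\ref{eq:equi}), $\bar\zeta_k$ is within $\eta$ of the measure $\g^{i,l}$ selected for that block. Among the first $n=\lfloor T/N\rfloor\ge1$ blocks, all but at most $IL$ belong to complete passes through the lists. By convexity,
$$
\rho(\chi_T,K)\le D+3\eta+\frac{2IL}n+\frac{2N}T+\rho\Big(\frac1n\sum_{k<n}\zeta_k,\frac1n\sum_{k<n}\bar\zeta_k\Big).
$$
Choose $J$ with $2^{1-J}\le\eta$, and apply the Azuma--Hoeffding inequality to $\la q_j,\zeta_k-\bar\zeta_k\ra$ for $j\le J$. The last term exceeds $2\eta$ with probability at most $2Je^{-n\eta^2/8}$. For large $T$ we have $2IL/n+2N/T\le\eta$, and the other values of $T$ are covered by enlarging $C$. None of $N,L,I,J$ depends on $K$. $\ \Box$

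\medskip
To obtain one plan for all $\delta$, we let the accuracy depend on the current distance from the target. This is in the spirit of Blackwell's approachability strategies \cite{Bl}.

\begin{Lemma}\label{lem:upper}
Theorem \ref{thm:target}\textnormal{(i)} holds with $D$ in place of $\Delta(K)$.
\end{Lemma}
{\bf Proof.} Put $d_t=\rho(\chi_t,K)-D\le2$ and $d_t^+=\max(d_t,0)$. Use a fixed control at time $0$, and let $t_0=1$. The epoch $[t_k,t_{k+1})$ is defined as follows.
\begin{itemize}
\item If $d_{t_k}\le0$, it consists of one step with a fixed control.
\item Otherwise, take the integer $j\ge0$ with $2^{-j}<d_{t_k}\le2^{1-j}$. Run the plan of Lemma \ref{lem:fixed} with accuracy $2^{-j-1}$ from $y(t_k)$ for $\lceil2^{-j}t_k\rceil$ steps. The epoch \emph{fails} if its own empirical measure is farther than $D+2^{-j-1}$ from $K$.
\end{itemize}
In both cases $t_{k+1}\le2t_k$ and $t_{k+1}-t_k\le d_{t_k}^+t_k+1$. Convexity of $\rho(\cdot,K)$ gives $sd_s\le t_kd_{t_k}+2(s-t_k)$ for $s\ge t_k$. Therefore
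\begin{equation}\label{eq:epoch1}
d_s\le3d_{t_k}^++2/t_k,\qquad t_k\le s\le t_{k+1}.
\end{equation}
Suppose that $d_{t_k}>0$ and the epoch does not fail. With $x=1-t_k/t_{k+1}\le1/2$, convexity gives $d_{t_{k+1}}\le(1-x/2)d_{t_k}$. Since $(1-x/2)^3\le1-x$ on $[0,1/2]$,
\begin{equation}\label{eq:epoch2}
d_{t_{k+1}}\le(t_k/t_{k+1})^{1/3}d_{t_k}.
\end{equation}

We may assume that $\delta\le2$. Let $\beta=\delta/13$, $\lambda=\beta^3/4$ and $T\ge2/(\beta\lambda)$. Call an epoch \emph{large} if $d_{t_k}>\beta$. In a large epoch $2^{-j}>\beta/2$, so only finitely many accuracies occur. If such an epoch starts at a time $t\ge\lambda T$, its length is at least $\beta\lambda T/2$. Condition on $\F_t$, apply Lemma \ref{lem:fixed} and sum over $t$. The probability that some large epoch starting in $[\lambda T,T]$ fails is at most $C'Te^{-\alpha'T}$, where the constants depend only on $\delta$ and the system.

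Suppose that no such failure occurs. Let $t_i$ and $t_l$ be the first and last starting times in $[\lambda T,T]$. Then $t_i<2\lambda T<T/2<t_l$. If the epochs $i,\ldots,l-1$ are all large, (\ref{eq:epoch2}) gives $d_{t_l}\le2(4\lambda)^{1/3}=2\beta$. Otherwise, let $k$ be the last of them that is not large. Then $d_{t_{k+1}}\le4\beta$ by (\ref{eq:epoch1}), and so $d_{t_l}\le4\beta$ by (\ref{eq:epoch2}). In either case (\ref{eq:epoch1}) gives $d_T\le13\beta=\delta$.

Adjusting the constants absorbs the factor $T$ and the small values of $T$. The almost sure statement follows from the Borel--Cantelli lemma. $\ \Box$

\medskip
{\bf Proof of Theorem \ref{thm:target}.} By Lemma \ref{lem:upper}, $r(y_0,K)\le D$ for all $y_0$, so $0\le\Delta(K)\le D$. Let $0\le b<D$, and take $\g$ and $H$ from Lemma \ref{lem:lower}. If $H(y_0)<\infty$, then under every plan all the $\tau_n$ are a.s.\ finite, and so $\limsup_T\rho(\chi_T,K)\ge b$ a.s. Thus $r(y_0,K)\ge b$ for $\mu_\g$-a.e.\ $y_0$, and $\Delta(K)\ge b$. Hence $\Delta(K)=D$. This is (iii), and Lemmas \ref{lem:upper} and \ref{lem:lower} become (i) and (ii). $\ \Box$

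\section{Proofs of Theorems \ref{thm:formula} and \ref{thm:equiv} and of Proposition \ref{prop:check}}\label{sec:proof2}

We need an exponential form of \cite[Theorem 4.4]{G}. The martingale argument is the usual one; compare \cite{MT} for finite models.

\begin{Lemma}\label{lem:outer}
For each $\delta>0$ there are $C,\alpha>0$ such that $\PP(\rho(\chi_T,W)\ge\delta)\le Ce^{-\alpha T}$ for all $T$, $y_0$ and $\pi$.
\end{Lemma}
{\bf Proof.} The set $\{\g:\rho(\g,W)\ge\delta\}$ is compact and disjoint from $W$. So there are $\eta>0$ and finitely many $\ph_i\in C(Y)$, $\|\ph_i\|\le1$, with $\max_i|\la P\ph_i-\ph_i,\g\ra|>\eta$ on this set. For each $\ph=\ph_i$,
$$
T\la P\ph-\ph,\chi_T\ra=\ph(y(T))-\ph(y_0)+\sum_{t<T}\big[P\ph(y(t),u(t))-\ph(y(t+1))\big].
$$
The summands are martingale differences bounded by $2$, so the Azuma--Hoeffding inequality applies. $\ \Box$

\medskip
{\bf Proof of Theorem \ref{thm:formula}.} By Theorem \ref{thm:target}(iii) and Bauer's principle,
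\begin{equation}\label{eq:bauer}
\max_{\g\in W}\Delta(\g)=\max_{\g\in\EE}\Delta(\g)=\Delta^*.
\end{equation}
Put $e_T'=\sup_{y_0}\sup_{\g\in W}\rho(\g,\G_T(y_0))$. Corollary \ref{cor:limit} gives $\liminf e_T'\ge\Delta^*$. The constants in (\ref{eq:exp}) do not depend on the target. Hence, by (\ref{eq:jensen}),
$$
e_T'\le e_T^r\le\Delta^*+\delta+2C_\delta e^{-\alpha_\delta T}\qquad\forall\,\delta>0.
$$
So $e_T'$ and $e_T^r$ tend to $\Delta^*$. The other half of the Hausdorff distance, $\sup_{y_0,\pi}\rho(E\chi_T,W)$, tends to zero by Lemma \ref{lem:outer} and (\ref{eq:jensen}). Thus $e_T\to\Delta^*$. $\ \Box$

\medskip
{\bf Proof of Theorem \ref{thm:equiv}.} Statements (A), (B) and (C) are equivalent by Theorem \ref{thm:formula}. By (\ref{eq:bauer}) and Theorem \ref{thm:target}(i), (A) implies (D). Clearly (D) implies (E). It remains to show that (E) fails when $\Delta^*>0$.

Choose $\g'\in\EE$ with $\Delta(\g')=\Delta^*$. Take $q,a,\g,H$ from the proof of Lemma \ref{lem:lower}, with $K=\{\g'\}$ and $b=\Delta^*/2$. Let $H(y_0)<\infty$, which holds $\mu_\g$-a.e. The second inequality in (\ref{eq:obstruction}) rules out (E1). The first one rules out (E2), because
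$$
T\,p_{n,T}(b)=T\sup_\pi\PP(\tau_n>T)\le\sup_\pi E\tau_n<\infty\qquad\text{for every }n.
$$

To rule out (E3), put $\bar c=\la q,\g'\ra=c(q)+\Delta^*$, so that $\bar c-a=3\Delta^*/4$. By (\ref{eq:bauer}) and Theorem \ref{thm:target}(iii), $\la q,\cdot\ra\le\bar c$ on $W$. Fix $\delta>0$ and a plan, and write $\Sigma_t=\sum_{s<t}q(y(s),u(s))$. Let $A_T$ be the event that
$$
\Sigma_T-\Sigma_t\le\bar c\,(T-t)+\delta T\qquad\text{for all }t\le T.
$$
This inequality is automatic if $T-t\le\delta T/2$. For the other $t$, apply Lemma \ref{lem:outer} conditionally on $\F_t$. We obtain $\PP(A_T^c)\le CTe^{-\alpha\delta T/2}$.

On $A_T\cap\{\rho(\chi_T,\g')\le\delta\}$ we have $\Sigma_T\ge(\bar c-\delta)T$, and hence
\begin{equation}\label{eq:line}
\Sigma_t\ge\bar c\,t-2\delta T
\end{equation}
for all $t\le T$. Let $\theta\ge1$ be the minimum of $T$ and the first time at which (\ref{eq:line}) is violated. Then $\Sigma_\theta\ge\bar c\,\theta-2\delta T-2$, so (\ref{eq:stop}) gives
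$$
(\bar c-a)E\theta\le H(y_0)+2\delta T+2.
$$
Since $\PP(\rho(\chi_T,\g')\le\delta)\le\PP(A_T^c)+E\theta/T$, we conclude that
$$
\limsup_{T\to\infty}p_{T,T}(\delta)\le\frac{8\delta}{3\Delta^*}\qquad\forall\,\delta>0.
$$
So (E3) fails as well. $\ \Box$

\medskip
{\bf Proof of Proposition \ref{prop:check}.} (i) Non-singularity gives $\PP(y(t)\in Y_{\g'})>0$. Switching at time $t$ to the feedback of Lemma \ref{lem:ergodic}(ii) yields $\chi_T\to\g'$ with positive probability. So (A) holds.

(ii) If (D) holds, then from every state some plan gives $\liminf_T\chi_T(O\times U)\ge\mu_{\g'}(O)>0$ a.s. This proves necessity.

For sufficiency, fix $\g'\in\EE$ and $\delta>0$. We find a point $y'$ in the support of $\mu_{\g'}$, an open ball $O$ of $Y$ centred at $y'$, and one plan $\pi'$ satisfying (\ref{eq:comm}) from every $x\in O$. This is enough: from any initial state we reach $O$ at some fixed time with positive probability, and then apply $\pi'$ to the subsequent noise.

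In case (a), take $y'\in Y_{\g'}$ in the support, and a plan $\pi'$ with $\chi_T^{\pi',y'}\to\g'$ a.s. Choose $\eta>0$ so that $\rho(\delta_{(x,u)},\delta_{(y,u)})\le\delta/2$ whenever $\|x-y\|\le\eta$. Under $\pi'$, the distance between the trajectories from $x$ and from $y'$ is a nonnegative supermartingale. By the maximal inequality, it stays below $\eta$ forever with probability at least $1-\|x-y'\|/\eta$. So the ball of radius $\eta$ has the required property.

In case (b), consider the stationary process of $\g'$. By monotone convergence, there is $\eta>0$ such that the stationary sequence
$$
L_k=\|J_{kN+N-1}\cdots J_{kN}\|+\eta
$$
has $E\log L_0<0$. The derivative of the $N$-step map is uniformly continuous, and $Y$ is convex. So there is $\eta'>0$ with the following property. If a trajectory $x(\cdot)$ is driven by the same controls and noise, and $\|x(kN)-y(kN)\|\le\eta'$, then
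$$
\|x((k+1)N)-y((k+1)N)\|\le L_k\|x(kN)-y(kN)\|.
$$
By Birkhoff's theorem and Lemma \ref{lem:ergodic}(ii), for some $R\ge1$ the event
$$
\Big\{\chi_T\to\g',\quad L_0\cdots L_k\to0,\quad\sup_kL_0\cdots L_k\le R\Big\}
$$
has positive probability. By Fubini's theorem, we can fix $y(0)=y'$ in the support, and the sequence $\xi(t)$, so that its probability remains positive. This defines a plan $\pi'$. On this event, every trajectory starting within $\eta'/R$ of $y'$ satisfies $\|x(t)-y(t)\|\to0$, so its occupational measures tend to $\g'$. The ball of radius $\eta'/R$ therefore has the required property. $\ \Box$

\end{document}
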